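# The Critical Rate of Robust Control Lyapunov-Value Functions for a Class of Second-Order Disturbed Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks how fast a system can be driven to its smallest robust control invariant set (SRCIS). We consider nonlinear systems with one degree of freedom, a bounded velocity disturbance, an actuator that dominates the drift, and the position error as loss. Every neighborhood of the SRCIS can then be reached in finite time, but for the SRCIS itself there are two cases, separated by an explicit test. Either it is reached in finite time, or the best rate of approach is the root $\gamma^*$ of an explicit transcendental equation. In the second case the robust control Lyapunov-value function (R-CLVF) is finite everywhere for $\gamma\le\gamma^*$, and infinite everywhere outside the SRCIS for $\gamma>\gamma^*$. Under a nondegeneracy condition, $\gamma^*$ is also the exact rate at which finite-horizon reachability converges to the radius of the SRCIS. For the double integrator in any dimension, with Euclidean loss and Euclidean bounds $\bar u$ on the acceleration and $\bar d$ on the velocity disturbance, we prove $\gamma^*=0.6392\ldots\,\bar u/\bar d$.

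## I. INTRODUCTION

A persistently disturbed system can usually be kept near a point, but not at it. Hamilton-Jacobi (HJ) reachability computes the least deviation that can be guaranteed, which serves as the tracking error bound in safe planning [2]. Gong and Herbert [1] call the set of states attaining this bound the smallest robust control invariant set (SRCIS). They introduce the robust control Lyapunov-value function (R-CLVF) to stabilize the system to the SRCIS at a rate $\gamma$ chosen by the user. The construction has since been applied to stabilize-avoid problems [3].

Which rates may the user choose? In [1], a larger $\gamma$ is traded against a smaller domain, and a line search is suggested. Slow uncontrollable modes obviously restrict $\gamma$. We ask about a different obstruction: *can the minimality of the SRCIS limit the rate, even when every neighborhood of it is reachable in finite time?*

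It can, and an informal calculation shows why. For $\dot x=v+d$, $\dot v=u$ with $|u|,|d|\le1$, the best bound on $|x|$ is $1$. Suppose that $x=1+a$ and $d=1$. Removing the excess $a$ at rate $\gamma$ requires $v=-1-\gamma a$. If the disturbance now reverses, the state overshoots the opposite bound by about $(2\gamma-1)a$, two time units later. This is compatible with the rate $\gamma$ only if $2\gamma-1\le e^{-2\gamma}$. We prove that this condition is exact, and find its nonlinear form.

Other works describe the invariant set itself. Its boundary is built from the barriers of Isaacs [4], which were recently used to construct tracking error bounds and barrier functions [5], [6]. Surveillance of a speed-limited target by an acceleration-limited pursuer was studied in [7]. We claim no novelty for the barrier construction or for the radius of the double integrator's SRCIS. For discrete-time linear systems, [8] studies the critical disturbance size at which robust positively invariant sets disappear, and [9] proves exponential convergence of backward reachable sets under an interior condition. To our knowledge, the limit on the rate found here has not been identified before.

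The main contributions are:

1. For the planar nonlinear systems of Section II-A, we decide whether the SRCIS is reachable in finite time. When it is not, we find the optimal rate $\gamma^*$ and show that it is attained. In both cases we find the domain of the R-CLVF for every $\gamma$ (Theorem 1).
2. We find the optimal rate and the domain for the double integrator with Euclidean input bounds in every dimension. The losses covered include the Euclidean norm (Theorem 2).
3. In the planar case with a finite $\gamma^*$, we give the exact order of divergence of the R-CLVF above $\gamma^*$. Under a nondegeneracy condition, $\gamma^*$ can be read from the computation of the SRCIS without a line search (Theorem 3).

Section II gives the background, Section III determines the critical rate, Section IV treats its numerical consequences, and Section V contains examples.

## II. BACKGROUND

### A. Problem Formulation

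Consider the system with state $z=(x,v)\in\mathbb R^2$,

$$\dot x=v+d,\qquad \dot v=g(z)+b(z)u,\qquad |u|,|d|\le1, \tag{1}$$

and the loss $h(z)=|x|$. The disturbance may be a wind or the velocity of a reference. Other points of interest and disturbance bounds reduce to this case by translation and scaling.

The index $i$ takes the values $\pm1$, written $\pm$ in subscripts. Put $\beta_i=b-ig$, so that $\dot v$ ranges over $[-\beta_+,\beta_-]$. We assume:

- $(A_1)$ The functions $g,b$ are $C^2$ and bounded, with bounded first derivatives.
- $(A_2)$ There are constants with $0<\underline\beta\le\beta_\pm\le\bar\beta$.

The letters $c,C$ denote positive constants that may change between lines. They may depend on the system, the rate and a fixed initial state, but not on time or on the inputs. We write $\asymp$ when a ratio lies between two such constants.

### B. HJ Reachability, SRCIS and R-CLVF

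We use the definitions of [1] in forward time. Let $\xi$ be the trajectory from $z$ under a measurable control $u(\cdot)$ and a non-anticipative disturbance strategy $\lambda$. Define

$$V(z,T)=\sup_\lambda\inf_{u(\cdot)}\max_{0\le t\le T}h(\xi(t)),\qquad V^\infty=\lim_{T\to\infty}V(\cdot,T). \tag{2}$$

With $m=\min V^\infty$, the SRCIS is $\mathcal I_m=\{V^\infty=m\}$. For $\gamma>0$, the R-CLVF is $V_\gamma^\infty=\lim_{T\to\infty}V_\gamma(\cdot,T)$, where

$$V_\gamma(z,T)=\sup_\lambda\inf_{u(\cdot)}\max_{0\le t\le T}e^{\gamma t}\big(h(\xi(t))-m\big). \tag{3}$$

Both limits are monotone. The domain of the R-CLVF is $\mathcal D_\gamma=\{V_\gamma^\infty<\infty\}$. It contains $\mathcal I_m$, where $V_\gamma\le0$. We prove statements about $\mathcal D_\gamma$ and about the distance to $\mathcal I_m$ separately, and use no theorem of [1].

A player *can force* a property if it has a strategy that ensures the property against every opposing input. The strategies we construct are piecewise constant, with updates at sampling times or on first entry into a closed set. Such a disturbance strategy is non-anticipative. Such a control strategy determines, step by step, a control signal against every $\lambda$. Forcing statements therefore give bounds on (2) and (3).

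The following lemma is an elementary form of the stable bridges of Krasovskii and Subbotin [10]. It applies to (1) and to the system (18) below.

**Lemma 1.** *Let $G(z,t)=\max_\alpha G_\alpha(z,t)$, where $\alpha$ ranges over a compact set and $G_\alpha$ and its first derivatives are jointly continuous. Call $\alpha$ active where $G_\alpha=G=0$.*

*(a) Suppose that at each zero of $G$, some $u$ gives $\dot G_\alpha<0$ for all active $\alpha$ and all $d$. Then the control can maintain $G\le0$ forever.*

*(b) Suppose that at each zero of $G$ and for each active $\alpha$, some $d$ gives $\dot G_\alpha>0$ for all $u$. Then the disturbance can maintain $G\ge0$ forever.*

*Proof.* See Appendix A. ∎

## III. THE CRITICAL RATE

Section III-A describes the SRCIS, and Section III-B defines $\gamma^*$. Section III-C builds one function that serves both players. Section III-D proves the planar theorem, and Section III-E treats higher dimensions.

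### A. Barriers and the SRCIS

Put $s_i=1+iv$. The inputs $d=i$, $u=-i$ give the vector field $F_i=(v+i,-i\beta_i)$, along which $i\dot x=s_i$ and $\dot s_i=-\beta_i$. The $F_i$-orbit of $z$ therefore meets the line $s_i=0$ exactly once, at a possibly negative time $\tau_i(z)$. Let $A_i(z)$ be the value of $ix$ at that time.

Both functions are $C^2$, with $\nabla\tau_i\cdot F_i=-1$ and $\nabla A_i\cdot F_i=0$. Orbits solve the scalar equation $d(ix)/ds_i=-s_i/\beta_i$, whose flow has a positive derivative in the initial value. Hence

$$\frac{s_i^2}{2\bar\beta}\le A_i-ix\le\frac{s_i^2}{2\underline\beta}, \tag{4}$$

$$\pi_i:=i\,\partial_xA_i>0,\qquad i\,\partial_vA_i=\frac{\pi_is_i}{\beta_i}. \tag{5}$$

Along any trajectory of (1),

$$\dot A_i=\pi_i\Big[-(1-id)+(1+iu)\frac{b\,s_i}{\beta_i}\Big]. \tag{6}$$

For each $v$, there is a unique $x=X(v)$ at which $A_+=A_-$. Let $M(v)$ be the common value. Monotonicity in $x$ gives

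$$\min_iA_i(x,v)\le M(v)\le\max_iA_i(x,v). \tag{7}$$

By (5), $M'=i\pi_i(X'+s_i/\beta_i)$ for both $i$. Eliminating $X'$ gives, at $(X(v),v)$,

$$\Big(\frac1{\pi_+}+\frac1{\pi_-}\Big)M'=\frac{2(g+bv)}{\beta_+\beta_-}. \tag{8}$$

Since $|g|<b$, $M$ increases strictly with $|v|$ on each of the half-lines $|v|\ge1$.

**Lemma 2.** *(a) If $s_i\ge0$ at $z$, then $d=i$ forces $ix\ge A_i(z)$ within time $s_i/\underline\beta$.*

*(b) Let $|v_0|<1$ and $r>0$. From any state, the disturbance can force $v=v_0$ or $|x|\ge r$ within time $2r/(1-|v_0|)$.*

*(c) The control can force entry into any open set that meets $\{|v|>1\}$, within a time depending only on the set and the initial state.*

*Proof.* See Appendix B. ∎

**Proposition 1.** *We have $m=\max_{|v|\le1}M(v)$. Put $E=\max_iA_i-m$. From $\{E\le0\}$ the control can maintain $E\le\eta$ for any $\eta>0$. In particular, $\{E\le0\}\subseteq\mathcal I_m$.*

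*Proof.* Let $\bar m=\max_{|v|\le1}M$. Lemma 2(b), followed by (7) and Lemma 2(a), forces $|x|\ge M(v_0)$ in bounded time for any $|v_0|<1$. Thus $V^\infty\ge\bar m$ everywhere.

Conversely, apply Lemma 1(a) to $G_i=A_i-r(t)$, where $r(t)=\bar m+\eta(1-e^{-t}/2)$. If only $i$ is active, $u=-i$ gives $\dot A_i\le0<\dot r$. If both indices are active, then $M(v)=r>\bar m$, so $s_i<0$ for one $i$. By (6), $u=i$ then gives $\dot A_\pm\le0$. Since $|x|\le\max_iA_i$ and $\eta$ is arbitrary, $V^\infty\le\bar m$ on the nonempty set $\{\max_iA_i\le\bar m\}$. ∎

The SRCIS thus contains points with $|v|=1$. By Lemma 2(c), each of its neighborhoods is reachable in finite time from every state.

### B. Tight Sets and the Characteristic Equation

**Definition 1.** The SRCIS is *tight* if $M(1)=M(-1)=m$. A tight SRCIS is *nondegenerate* if $M<m$ on $(-1,1)$.

In the tight case, $A_+=A_-=m$ at the two *corners* $P_i=(im,-i)$. The field $F_{-i}$ carries $P_i$ to $P_{-i}$, so the two barriers form a cycle. Define

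$$T_i=\tau_{-i}(P_i),\qquad \mu_i=\pi_{-i}(P_i),\qquad \omega_i=\tfrac12\beta_{-i}(P_i). \tag{9}$$

The cycle has period $T_c=T_++T_-$, and its return map on the line $v=-1$ has derivative $\mu=\mu_+\mu_-$.

**Definition 2.** The *critical rate* $\gamma^*$ of a tight SRCIS is the root $\gamma>\max_i\omega_i$ of

$$\mu\,e^{\gamma T_c}\Big(\frac\gamma{\omega_+}-1\Big)\Big(\frac\gamma{\omega_-}-1\Big)=1. \tag{10}$$

The left side increases from $0$ to $\infty$ on this range, so the root exists and is unique. The next result shows that symmetric systems with a strong enough actuator are tight.

**Proposition 2.** *Let $\rho=g/b$, and suppose that $\partial_x\rho/b-\partial_v\rho<1$ everywhere. Then $M(v)<\max\{M(1),M(-1)\}$ for $|v|<1$. If also $g(-z)=-g(z)$ and $b(-z)=b(z)$, the SRCIS is tight and nondegenerate.*

*Proof.* By (8), $M'$ has the sign of $v+\rho(X(v),v)$. At a zero of this expression, $X'=-s_+/\beta_+=-1/b$, so its derivative is $1+\partial_v\rho-\partial_x\rho/b>0$. Every critical point of $M$ is therefore a strict local minimum. The symmetry makes $M$ even. ∎

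The function $E$ measures both the distance to a tight SRCIS and the loss that the disturbance can force.

**Lemma 3.** *Let the SRCIS be tight. There are $T_0,c>0$ such that, from any $z$, a constant disturbance forces within time $T_0$*

$$|x|-m\ \ge\ \begin{cases}E(z),&E(z)\le0,\\ c\min\{E(z),1\},&E(z)>0.\end{cases}$$

*Moreover, $\mathcal I_m=\{E\le0\}\subseteq\{|v|\le1\}$, and $\operatorname{dist}(\cdot,\mathcal I_m)\asymp E$ on bounded subsets of $\mathbb R^2\setminus\mathcal I_m$.*

*Proof.* See Appendix C. ∎

### C. A Lyapunov Function for Both Players

In this subsection the SRCIS is tight and $\gamma=\gamma^*$. Equation (10) is exactly the condition under which there are $k_\pm>0$ with

$$\frac{k_i}{k_{-i}}=\mu_ie^{\gamma T_i}\Big(\frac\gamma{\omega_i}-1\Big)\quad\text{for both }i. \tag{11}$$

By (4), the sublevel sets of $E$ are compact. Choose $C^2$ weights $\psi_i$, bounded between positive constants, that equal $k_ie^{\gamma\tau_i}$ near $\mathcal I_m$. Define

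$$\Phi_i=\psi_i\,(A_i-m),\qquad \Phi=\max_i\Phi_i .$$

Then $\Phi$ and $E$ have the same sign, and $\Phi\asymp E$ wherever they are nonzero. Near $\mathcal I_m$ we have $\nabla\Phi_i\cdot F_i=-\gamma\Phi_i$. Hence, along (1),

$$\dot\Phi_i=-\gamma\Phi_i-(1-id)\,p_i+(1+iu)\,q_i, \tag{12}$$

where

$$p_i=i\,\partial_x\Phi_i,\qquad q_i=ib\,\partial_v\Phi_i=\frac b{\beta_i}(s_ip_i+\gamma\Phi_i).$$

The disturbance needs $q_i\ge0$ wherever $\Phi_i$ is the larger piece. The control needs $q_i\le0$ for one $i$ where the pieces meet. The choice (11) meets both needs to first order.

**Lemma 4.** *Let $S_i(\epsilon)=\{\Phi_i=\Phi=\epsilon\}$. There is $C_0$ such that, for all small $|\epsilon|$:*

*(a) On $S_i(\epsilon)$ we have $p_i>0$ and $q_i\ge-C_0\epsilon^2$.*

*(b) Suppose that $\epsilon>0$ or that the SRCIS is nondegenerate. Then at each point of $S_+(\epsilon)\cap S_-(\epsilon)$, we have $q_i\le C_0\epsilon^2$ for some $i$.*

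*Proof.* As $\epsilon\to0$, the sets $S_i(\epsilon)$ stay bounded and accumulate only on $S_i(0)\subseteq\{|v|\le1\}$. There $p_i=\psi_i\pi_i>0$, and $q_i>0$ except at $P_i$. For (a), it remains to estimate $q_i$ near $P_i$.

Put $\delta=|z-P_i|$. By (4), (5) and (9),

$$A_i-m=(ix-m)+O(\delta^2),\qquad A_{-i}-m=-\mu_i\Big(ix-m+\frac{s_i}{\omega_i}\Big)+O(\delta^2).$$

The linear parts are independent, so $\delta\le C(|\Phi_+|+|\Phi_-|)$ near $P_i$. At $P_i$ we have $p_i=\psi_i=k_i$ and $\psi_{-i}=k_{-i}e^{\gamma T_i}$. Solving for $s_i$ gives

$$s_ip_i=-\omega_i\Phi_i-\frac{\omega_ik_i}{\mu_ik_{-i}e^{\gamma T_i}}\Phi_{-i}+O(\delta^2).$$

By (11), this becomes

$$s_ip_i+\gamma\Phi_i=(\gamma-\omega_i)(\Phi_i-\Phi_{-i})+O(\Phi_+^2+\Phi_-^2). \tag{13}$$

On $S_i(\epsilon)$, put $D=\Phi_i-\Phi_{-i}\ge0$. The right side of (13) is at least $(\gamma-\omega_i)D-CD^2-C\epsilon^2$. This is at least $-C\epsilon^2$ near $P_i$, where $D$ is small. This proves (a).

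For (b), the sets $S_+(\epsilon)\cap S_-(\epsilon)$ accumulate only at points $(X(v),v)$ with $M(v)=m$. In the nondegenerate case these points are the corners. If $\epsilon>0$, both $A_i$ exceed $m$, so (7) gives $|v|>1$, and the accumulation points are again corners. Now apply (13) with $D=0$. ∎

Fix $\kappa>2C_0$, and fix $\epsilon_0\in(0,\gamma/2\kappa]$ such that (12) and Lemma 4 hold for $|\Phi|\le\epsilon_0$. For $0<|\epsilon|\le\epsilon_0$, define

$$\epsilon^\pm(t)=\frac{\epsilon e^{-\gamma t}}{1\mp\kappa\epsilon(1-e^{-\gamma t})/\gamma},\qquad\text{so that}\quad \dot\epsilon^\pm=-\gamma\epsilon^\pm\pm\kappa(\epsilon^\pm)^2. \tag{14}$$

Both functions decrease in absolute value, and $\epsilon^\pm(t)/(\epsilon e^{-\gamma t})\in[\frac12,2]$.

**Proposition 3.** *(a) From $\{\Phi\ge\epsilon\}$, the disturbance can maintain $\Phi(\xi(t))\ge\epsilon^-(t)$.*

*(b) Suppose that $\epsilon>0$ or that the SRCIS is nondegenerate. From $\{\Phi\le\epsilon\}$, the control can maintain $\Phi(\xi(t))\le\epsilon^+(t)$.*

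*Proof.* We verify the conditions of Lemma 1, using (12) and Lemma 4.

(a) Take $G_i=\Phi_i-\epsilon^-$. If $i$ is active, $d=i$ gives $\dot\Phi_i\ge-\gamma\epsilon^--2C_0(\epsilon^-)^2>\dot\epsilon^-$.

(b) Take $G_i=\Phi_i-\epsilon^+$. If only $i$ is active, $u=-i$ gives $\dot\Phi_i\le-\gamma\epsilon^+<\dot\epsilon^+$. If both indices are active, take $i$ from Lemma 4(b) and $u=i$. Then $\dot\Phi_{-i}\le-\gamma\epsilon^+$ and $\dot\Phi_i\le-\gamma\epsilon^++2C_0(\epsilon^+)^2$. Both bounds are below $\dot\epsilon^+$. ∎

### D. The Domain of the R-CLVF

**Theorem 1.** *Consider (1) under $(A_1)$ and $(A_2)$, with $h=|x|$.*

*(a) If the SRCIS is not tight, the control can force entry into it in bounded time from each state, and $\mathcal D_\gamma=\mathbb R^2$ for every $\gamma$.*

*(b) If the SRCIS is tight, let $\gamma^*$ be given by (10). From each $z\notin\mathcal I_m$, the control can force $\operatorname{dist}(\xi(t),\mathcal I_m)\le Ce^{-\gamma^*t}$ for all $t\ge0$, and the disturbance can force $\operatorname{dist}(\xi(t),\mathcal I_m)\ge ce^{-\gamma^*t}$ for all $t\ge0$. Moreover,*

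$$\mathcal D_\gamma=\begin{cases}\text{the whole state space},&\gamma\le\gamma^*,\\ \mathcal I_m,&\gamma>\gamma^*.\end{cases} \tag{15}$$

*Proof.* (a) One of $M(\pm1)$ is less than $m$. By continuity, the open set $\{E<0\}\subseteq\mathcal I_m$ meets $\{|v|>1\}$, and Lemma 2(c) reaches it in bounded time. Afterwards the control maintains $E\le e^{-\gamma T}$ by Proposition 1. This bounds $V_\gamma(z,T)$ independently of $T$.

(b) By Lemma 2(c), the control reaches $\{\Phi<\epsilon_0\}$ in bounded time. Proposition 3(b) then gives

$$|x(t)|-m\le E(\xi(t))\le Ce^{-\gamma^*t}\quad\text{for all }t\ge0. \tag{16}$$

Proposition 3(a), with $\epsilon=\min\{\Phi(z),\epsilon_0\}$, lets the disturbance maintain $E(\xi(t))\ge ce^{-\gamma^*t}$. Lemma 3 turns these estimates into the two distance bounds.

For $T\ge T_0$, let the disturbance switch at time $T-T_0$ to the constant input of Lemma 3. This forces

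$$|x(t)|-m\ge ce^{-\gamma^*T}\quad\text{at some }t\in[T-T_0,T]. \tag{17}$$

For $\gamma\le\gamma^*$, (16) gives $V_\gamma^\infty(z)\le C$. For $\gamma>\gamma^*$, (17) gives $V_\gamma(z,T)\ge ce^{(\gamma-\gamma^*)T}\to\infty$. ∎

**Remark 1.** For these systems, no speed can be gained by accepting a smaller domain. Above $\gamma^*$, the R-CLVF is infinite even at states arbitrarily close to the SRCIS.

### E. The Double Integrator in Any Dimension

Let $x,v\in\mathbb R^n$, let $|\cdot|$ be the Euclidean norm, and consider

$$\dot x=v+d,\qquad\dot v=u,\qquad|d|\le\bar d,\quad|u|\le\bar u, \tag{18}$$

with $\bar d,\bar u>0$. Take $h=N(|x|,|v|)$, where $N$ is a seminorm on $\mathbb R^2$ that is nondecreasing in each argument on the positive quadrant and satisfies

$$N(\bar d^2/\bar u,\bar d)>N(0,\bar d). \tag{19}$$

This covers $h=|x|$ and $h=(|x|^p+a|v|^p)^{1/p}$ for $a>0$ and $1\le p<\infty$. Let $W_0$ be the principal branch of the Lambert function.

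**Theorem 2.** *For (18) with such a loss, $m=N(\bar d^2/\bar u,\bar d)$, and (15) holds with*

$$\gamma^*=\frac{1+W_0(1/e)}2\,\frac{\bar u}{\bar d}=0.6392\ldots\,\frac{\bar u}{\bar d}. \tag{20}$$

*From each $z\notin\mathcal I_m$, the control can force $\operatorname{dist}(\xi(t),\mathcal I_m)\le Ce^{-\gamma^*t}$ for all $t$. The disturbance can force $\operatorname{dist}(\xi(t),\mathcal I_m)\ge ce^{-\gamma^*t}$ for all $t$ beyond some $T_1(z)$.*

*Proof.* Measure $x,v,t$ in units of $\bar d^2/\bar u$, $\bar d$ and $\bar d/\bar u$. Then $\bar u=\bar d=1$, and (19) reads $\Delta:=N(1,1)-N(0,1)>0$.

For $n=1$ and the loss $|x|$, we have $A_i=ix+s_i^2/2$ and $M=(1+v^2)/2$. The planar SRCIS is tight with radius $1$, and $\mu=1$, $T_c=4$, $\omega_\pm=\frac12$. So (10) reduces to $(2\gamma-1)e^{2\gamma}=1$, whose root is (20). The planar function $E$ is the case $n=1$ of

$$E_n(z)=|x+v|+\tfrac12(|v|^2-1).$$

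*Upper bounds.* Appendix D shows that the control can force $E_n(\xi(t))\le Ce^{-\gamma^*t}$ from any state, with $C$ arbitrarily small if $E_n(z)\le0$. On $L=\{E_n\le0\}$ we have $|v|\le1$ and $|x|\le|v|+(1-|v|^2)/2\le1$. The function $E_n$ is convex and $E_n(0)=-\frac12$. Hence $E_n(z)\le\epsilon$ implies $z/(1+2\epsilon)\in L$ for $\epsilon\ge0$, and so

$$h(z)\le(1+2\epsilon)N(1,1),\qquad\operatorname{dist}(z,L)\le C\epsilon.$$

Thus $V^\infty\le N(1,1)$ on $L$. Once $m=N(1,1)$ is known, $L\subseteq\mathcal I_m$ and all the upper bounds follow.

*Lower bounds.* Suppose that $|x|\ge r>0$, and let the disturbance hold the constant value $e=x/|x|$. While $e\cdot v>-1+\eta$, the coordinate $e\cdot x$ grows at speed at least $\eta$. Also $N(1,0)\ge\Delta>0$. So, within a time depending only on $r$ and $\eta\in(0,1)$, either $e\cdot v\le-1+\eta$ with $e\cdot x\ge r$, or $N(|x|,0)\ge N(r,1)$. In both cases,

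$$h\ge N(r,1-\eta). \tag{21}$$

For a unit vector $e$ and a disturbance parallel to $e$, the projection $z_e=(e\cdot x,e\cdot v)$ obeys the planar system. By Proposition 1, the disturbance can force $|x|\ge r$ in bounded time for each $r<1$. With (21), this proves $m=N(1,1)$.

Convexity gives $N(1+\sigma,1)\ge m+\sigma\Delta$ for $\sigma\geq0$. Combining this with Lemma 3 and (21) gives:

$(*)$ If $E(z_e)\ge\sigma$ with $0<\sigma\le1$, the disturbance can force $h\ge m+c\sigma$ within a time depending only on $\sigma$. The constant $c$ is independent of $z$ and $\sigma$.

In particular, every projection of $\mathcal I_m$ lies in the planar SRCIS.

Now let $z\notin\mathcal I_m$. By (2), there are $T_1,\eta>0$ and a strategy forcing $h\ge(1+\eta)m$ by time $T_1$. At the first such time, $\max\{|x|,|v|\}\ge1+\eta$. Choose $e$ along the longer of the two vectors, so that $E(\xi_e)\ge\eta$, and switch to the strategy of Proposition 3(a) along $e$. Then $E(\xi_e(t))\ge ce^{-\gamma^*t}$ for all $t\ge T_1$, which gives the distance bound. Applying $(*)$ at any $t\ge T_1$ gives $V_\gamma^\infty(z)\ge ce^{(\gamma-\gamma^*)t}$. Hence $V_\gamma^\infty(z)=\infty$ for $\gamma>\gamma^*$. ∎

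## IV. NUMERICAL CONSEQUENCES

The algorithm of [1] has two stages. The first approximates $m$ by $m_T=\inf_zV(z,T)$, and the second propagates $V_\gamma$. We show that $\gamma^*$ governs both. The statements concern the exact value functions and do not include grid errors.

One may also give up a little accuracy by replacing $m$ in (3) with $m+\sigma$, where $\sigma>0$. Denote the resulting infinite-horizon function by $V^\infty_{\gamma,\sigma}$.

**Theorem 3.** *Assume the setting of Theorem 1(b).*

*(a) For $z\notin\mathcal I_m$ and $\gamma>\gamma^*$,*

$$V_\gamma(z,T)\asymp e^{(\gamma-\gamma^*)T}\ \ (T\to\infty),\qquad V^\infty_{\gamma,\sigma}(z)\asymp\sigma^{1-\gamma/\gamma^*}\ \ (\sigma\downarrow0).$$

*(b) If the SRCIS is nondegenerate, then $m-m_T\asymp e^{-\gamma^*T}$ as $T\to\infty$. Consequently,*

$$\gamma^*=-\lim_{T\to\infty}\frac1T\log(m_{2T}-m_T).$$

*Proof.* (a) The first estimate follows from (16) and (17). For the second, $e^{\gamma t}(Ce^{-\gamma^*t}-\sigma)$ is positive only when $e^{\gamma^*t}<C/\sigma$. It is then at most $C(C/\sigma)^{\gamma/\gamma^*-1}$, which gives the upper bound. For the lower bound, choose $T$ in (17) with $ce^{-\gamma^*T}=2\sigma$. The cost is then at least $\sigma e^{\gamma(T-T_0)}$.

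(b) At the state $(X(0),0)$ we have $\Phi<0$. Proposition 3(b), with a small negative $\epsilon$, maintains $|x(t)|-m\le E(\xi(t))\le-ce^{-\gamma^*t}$ from there. Thus $m_T\le m-ce^{-\gamma^*T}$.

For the reverse bound, use (7) to choose $v_0<1$ so close to $1$ that $\Phi\ge-\epsilon_0$ on the whole line $v=v_0$. By Lemma 2(b), the disturbance forces $|x|\ge m$ or $v=v_0$ within a time independent of the initial state. The first outcome suffices. In the second, it uses Proposition 3(a) with $\epsilon=-\epsilon_0$. For large $T$ this gives $E(\xi(T-T_0))\ge-Ce^{-\gamma^*T}$, and Lemma 3 then forces $|x|\ge m-Ce^{-\gamma^*T}$ by time $T$. The constant does not depend on the initial state, so $m_T\ge m-Ce^{-\gamma^*T}$. ∎

In the nondegenerate case, the second stage therefore converges outside the SRCIS exactly when $\gamma$ does not exceed the convergence rate of the first.

## V. EXAMPLES

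### A. Vertical Quadrotor Subsystem

The Z-subsystem in [1] is (18) with $n=1$, $\bar d=0.1$ and $\bar u=1$. With the Euclidean loss, Theorem 2 gives $m=\sqrt{0.0101}$ and $\gamma^*=6.392\ldots$. The $\infty$-norm used for that example in [1] violates (19), so the theorem does not apply to it.

### B. Unequal Actuator Limits

Let $\dot v\in[-1+\delta,1]$ in (1), with $0\le\delta<1$. Then $M(-1)=1$ and $M(1)=1/(1-\delta)$. For $\delta=0$, the best rate is $0.6392\ldots$. For every $\delta>0$, the SRCIS is not tight and is reached in finite time. Weakening the actuator thus removes the limit on the rate, because it enlarges the target. Tightness is robust among the symmetric systems of Proposition 2, but not under asymmetric perturbations at a fixed point of interest.

### C. Motion in a Potential

Let $\dot v=-\Pi'(x)+\bar uu$ in (1). Assume that $\Pi$ is $C^3$, that $\sup|\Pi'|<\bar u$, and that $\Pi''$ is bounded and greater than $-\bar u^2$. No symmetry is assumed. Take $h=|x-x_0|$.

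Proposition 2 gives $m=\max_iM(i)$. The field $F_i$ conserves $s_i^2/2+i\bar ux+\Pi(x)$, so $M(i)$ is the root $r$ of

$$2\bar ur+i\big[\Pi(x_0+r)-\Pi(x_0-r)\big]=2.$$

The left side increases strictly in $r$. If $\Pi(x_0+1/\bar u)=\Pi(x_0-1/\bar u)$, both roots equal $1/\bar u$. Otherwise they lie strictly on opposite sides of it. Hence $m\ge1/\bar u$ always, and *the rate is limited exactly at the points of interest that attain this best possible accuracy*.

For the pendulum, $\Pi=-\cos x$ with $\bar u>1$, these points are the hanging and upright positions. Put $k=\Pi'(x_0+1/\bar u)$. Then $\omega_\pm=(\bar u-k)/2$, and the conservation law gives $\mu_\pm=(\bar u-k)/(\bar u+k)$. The critical rate therefore solves

$$(2\gamma-\bar u+k)\,e^{\gamma T_c/2}=\bar u+k.$$

## VI. CONCLUSIONS

Insisting on the smallest invariant set can limit the rate of stabilization, even when all its neighborhoods are reachable in finite time. For the planar systems (1) and the double integrators (18), under the stated assumptions on the loss, we determined this limit and the domain of the R-CLVF at every rate. For nondegenerate tight planar sets, the same number is the convergence rate of the reachability computation. Systems of higher order, and systems without an equilibrium such as the Dubins car, remain open.

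## APPENDIX

### A. Proof of Lemma 1

On a bounded time interval, all trajectories from a given state stay in a compact set and have bounded speed. Near a zero of $G$, every maximizing index is close to an active one, so the strict inequalities persist. In (a), the chosen constant $u$ makes $G$ decrease near that zero. In (b), choose a maximizing $\alpha$ at the start of a step. A constant $d$ then makes $G_\alpha$ increase, and $G\ge G_\alpha$. Where $G\neq0$, its sign persists for a short time under any input.

Each point of the closed set to be maintained thus has a neighborhood and a duration $\theta>0$ with the following property. From every point of the set in that neighborhood, a constant input keeps the trajectory in the set for time $\theta$. A finite cover gives a common sampling step on the time interval. Repeat on successive unit intervals. ∎

### B. Proof of Lemma 2

(a) Put $y=A_i(z)-ix(t)$. By (6), $A_i$ is nondecreasing while $s_i\ge0$. During that time, (4) gives $s_i^2\ge2\underline\beta y$, so $s_i$ cannot vanish before $y$ does. Until then, $\dot y=-s_i\le-\sqrt{2\underline\beta y}$. Since $y(0)\le s_i(0)^2/(2\underline\beta)$, $y$ vanishes by time $s_i(0)/\underline\beta$.

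(b) Hold $d=\operatorname{sign}(v(0)-v_0)$. Until $v=v_0$, the position moves in one direction at speed at least $1-|v_0|$.

(c) Up to reflection, the set contains a segment $\{x_1\}\times[v_1-\eta,v_1+\eta]$ with $0<\eta<\frac12$ and $v_1-\eta>1$. For any $\bar v$, the rule $u=\operatorname{sign}(\bar v-v)$, sampled with step $\eta/\bar\beta$, brings $v$ within $\eta$ of $\bar v$ in bounded time and keeps it there.

First take $\bar v=-2$, so that eventually $\dot x<-\frac12$. A later transfer to $\bar v=v_1$ changes $x$ by a bounded amount, so wait until it is certain to end with $x<x_1$. After the transfer, $\dot x\ge v_1-\eta-1>0$, and the state meets the segment. ∎

### C. Proof of Lemma 3

Since $\dot v$ is bounded, every trajectory starting outside a large ball has $|x|\ge m+1$ at time $0$ or at time $1$. We may therefore work in a fixed ball, which can be taken as large as desired.

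If $|v|\le1$, Lemma 2(a) forces $|x|-m\ge E(z)$. This includes all states with $E\le0$, because (7), (8) and tightness give $E\ge M(v)-m>0$ for $|v|>1$.

If $s_i=-\eta<0$, put $E'=\max\{ix,A_{-i}\}-m$. By Lemma 2(a), $d=-i$ forces $|x|-m\ge E'$ in bounded time. From (5) and $A_{-i}(P_i)=m$,

$$E'\ge A_{-i}-m\ge c\eta-C\max\{ix-m,0\}.$$

Hence $\eta\le CE'$. By (4), $E'\le E\le E'+\eta^2/(2\underline\beta)\le CE'$. This proves the forcing statement. With Proposition 1, it also gives $\mathcal I_m=\{E\le0\}$.

Lipschitz continuity gives $E\le C\operatorname{dist}(\cdot,\mathcal I_m)$. Conversely, if $|v|\le1$, move horizontally toward $(X(v),v)\in\mathcal I_m$. Along this segment $E$ decreases with slope at least $c$, so the distance is at most $C\max\{E,0\}$. If $|v|=1+\eta$, first move vertically by $\eta\le CE$, which changes $E$ by at most $C\eta$. ∎

### D. The Control Strategy for Theorem 2

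Let $\bar u=\bar d=1$, $\gamma=\gamma^*$ and $w=|v|$. We apply Lemma 1(a) twice, with unit vectors $\nu$ as indices.

*Step 1: approaching $L$.* Take

$$G_\nu=\nu\cdot(x+rv)+\tfrac12(w^2-r^2),\qquad \dot r=-\frac{r-1}{3r}.$$

Any initial state has $G\le0$ if $r(0)>1$ is large enough, and $r(t)\downarrow1$. Where $G=0$ we have $w\le r$, so

$$\dot G_\nu\le\nu\cdot v+1+u\cdot(r\nu+v)+\tfrac23(r-1).$$

If $x+rv\ne0$, one $\nu$ is active, and we take $u=-\nu$. Otherwise $w=r$, and we take $u=-v/r$. In both cases $\dot G_\nu\le-(r-1)/3<0$ for all active $\nu$. On $\{G\le0\}$ we have $E_n\le r(r-1)+(r^2-1)/2$. Thus $E_n$ falls below any prescribed positive number in bounded time.

*Step 2: the rate $\gamma^*$.* Let $\epsilon(t)>0$ be small and solve $\dot\epsilon=-\gamma\epsilon+\kappa\epsilon^2$, with a new constant $\kappa$ chosen below. Put

$$K=1+\epsilon\frac{\sinh\gamma w}{w},\qquad G_\nu=\nu\cdot(x+Kv)+\tfrac12(w^2-1)-\epsilon\cosh\gamma w.$$

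These functions are smooth in $v$, and

$$E_n-\epsilon e^{\gamma w}\le\max_\nu G_\nu\le E_n-\epsilon e^{-\gamma w}.$$

Add $w^2-4$ to the family defining $G$. Then, for small $\epsilon$,

$$\{E_n\le\epsilon e^{-2\gamma}\}\subseteq\{G\le0\}\subseteq\{E_n\le\epsilon e^{2\gamma}\}\subseteq\{w<2\}, \tag{22}$$

so the added function is never active.

Write $v=w\hat v$ with $|\hat v|=1$, and put

$$\theta=\nu\cdot\hat v,\qquad B=1+\epsilon\gamma\cosh\gamma w,\qquad Q=w-\epsilon\gamma\sinh\gamma w.$$

Differentiation gives $\nabla_vG_\nu=(B\theta+Q)\hat v+K(\nu-\theta\hat v)$ and $\partial_\epsilon G_\nu=\theta\sinh\gamma w-\cosh\gamma w\le-e^{-2\gamma}$ for $w\le2$. Therefore

$$\dot G_\nu\le B+Q\theta+u\cdot\nabla_vG_\nu-\kappa e^{-2\gamma}\epsilon^2. \tag{23}$$

Consider a point with $G=0$. If $x+Kv\ne0$, one $\nu$ is active. We have

$$|\nabla_vG_\nu|^2-(B+Q\theta)^2=(1-\theta^2)(K^2+Q^2-B^2).$$

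Since $K\ge1+\epsilon\gamma$,

$$K^2+Q^2-B^2\ge w^2-2\epsilon\gamma(\cosh\gamma w-1+w\sinh\gamma w).$$

The bracket is at most $Cw^2$ on $[0,2]$, so the right side is nonnegative for small $\epsilon$. A unit control with $u\cdot\nabla_vG_\nu=-|\nabla_vG_\nu|$ therefore makes (23) negative.

If $x+Kv=0$, every $\nu$ is active and $w^2=1+2\epsilon\cosh\gamma w$. Thus $w=1+\epsilon\cosh\gamma+O(\epsilon^2)$. With $u=-\hat v$, the first three terms on the right of (23) sum to $(1-\theta)(B-Q)$, and

$$B-Q=1-w+\epsilon\gamma e^{\gamma w}=\epsilon(\gamma e^\gamma-\cosh\gamma)+O(\epsilon^2).$$

The linear term vanishes because $(2\gamma-1)e^{2\gamma}=1$. The remainder does not depend on $\kappa$, so a large $\kappa$ makes (23) negative for all $\nu$.

Finally, choose $\epsilon(0)\le\gamma/(2\kappa)$ small enough for the estimates above. As in (14), $\epsilon$ decreases and $\epsilon(t)\le2\epsilon(0)e^{-\gamma t}$. Step 1 reaches the first set in (22), and Lemma 1(a) then maintains $E_n\le Ce^{-\gamma t}$. From $L$, Step 1 is unnecessary and $\epsilon(0)$ may be arbitrarily small. ∎
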